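\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\proj}[1]{\lvert #1\rangle\langle #1\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\one}{\mathbf 1}
\newcommand{\F}{\mathcal F}

\title{A Sharp Noise Threshold for Quantum Estimation\\ of the Hurst Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much noise can the qubits of an amplitude-encoded fractional Brownian path absorb before its Hurst exponent $H$ becomes harder to estimate? We determine the threshold when every qubit of each of $M$ copies passes through a fixed channel $\Lambda$ and the copies are measured one at a time. Let $D$ be the quantum relative entropy, in bits, of $\Lambda(I/2)$ with respect to $\Lambda(\proj+)$. For every invertible channel of full Kraus rank, the noiseless error exponent survives if and only if $D\ge2H$. When $D>2H$, a level test combined with a sequential screen attains the noiseless minimax rate $n^{-1/2}+M^{-1/(4H+2)}$, with a constant that does not depend on the path length $n$. When $D<2H$, every protocol needs polynomially more copies, even if it applies an arbitrary, adaptively chosen measurement to each one. For depolarizing noise the critical strength is $1-\sqrt{1-16^{-H}}$. This is $13.4\%$ for Brownian motion and exceeds $3.1\%$ for every $H$. Below it, one layer of Hadamard gates is a rate-optimal circuit, although almost every copy of a long path contains errors.
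\end{abstract}

\section{Introduction}\label{sec:intro}

How much noise can the qubits of an amplitude-encoded path of fractional Brownian motion (fBm) absorb before its Hurst exponent $H$ becomes harder to estimate? The information about $H$ sits in the fine wavelet levels, and level $j$ holds a share of only about $2^{-2Hj}$ of the state. An error on one qubit can move a constant share of the state into that level. It is therefore natural to expect that no fixed amount of noise is harmless.

Vidakovic \cite{Vid}, building on his nondecimated quantum wavelet transform \cite{VidN}, posed the problem of estimating $H$ from repeated preparations of one encoded path. He proved a central limit theorem for an estimator based on level shares and found that a budget of order $n^{1+2H}$ copies gives root-$n$ accuracy for a path of length $n$. His analysis concerns ideal qubits and particular readouts, and it leaves the effect of noise open. That effect is severe for level shares. A phase flip of probability $p$ raises the finest Haar share from order $n^{-2H}$ to about $p$. The offset can be subtracted, as in readout error mitigation \cite{Bravyi}, but its binomial fluctuation remains, and the budget grows to $n^{1+4H}$.

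Existing theory does not say whether this loss is avoidable. In optical superresolution, any fixed crosstalk from a bright mode into a faint one changes the scaling in the same way \cite{Gessner}. In quantum learning, local depolarizing noise makes purity testing and Pauli shadow tomography exponentially expensive in the number of qubits. Cotler, Gong and Kannan \cite{CGK}, who proved this, ask for natural classes of states whose relevant features are intrinsically stable. The classical theory of fBm in additive white noise \cite{GH,CK} produces the exponent $1/(4H+2)$. In view of the white-noise approximation of pure-state models \cite{BGN}, this is the exponent to expect from \emph{ideal} copies. Errors on qubits are of a different kind, since they act on the digits of the time index.

We show that there is a sharp, positive threshold (Theorem~\ref{thm:main}). Let each qubit pass through a channel $\Lambda$, and put
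\[
\omega_0=\Lambda(\proj+),\qquad \omega_1=\Lambda(I/2),\qquad D=\tr\omega_1(\log_2\omega_1-\log_2\omega_0).
\]
If $D>2H$, the noise costs only a constant factor in the number of copies. If $D<2H$, it costs a polynomial factor under every adaptive readout. Both statements hold for an open and dense set of channels.

The threshold has a simple explanation. Order the qubits from coarse to fine. The part of the path at level $i$ has energy of order $2^{-2Hi}$. It looks random on the first $i$ qubits and equals $\ket+$ on the rest. For this part to be mistaken for level $j>i$, the noise must make $j-i$ qubits in the state $\omega_0$ look like $\omega_1$. By the quantum Stein lemma \cite{HP,ON}, the best test lets that happen with probability about $2^{-D(j-i)}$. The total leakage $\sum_i2^{-2Hi-D(j-i)}$ is of the order of the true energy $2^{-2Hj}$ exactly when $D>2H$. In this sense a rough path is its own error-detecting code.

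Section~\ref{sec:screen} turns this observation into a measurement. It combines second differences of the path \cite{IL} with a sequential test in the manner of Wald \cite{Wald}, run along the qubits of a single copy. Section~\ref{sec:hurst} constructs the estimator and states the threshold.

The converse, in Section~\ref{sec:lower}, is the larger part of the work. An adaptive protocol can learn the coarse part of the path and try to cancel its leakage, and it can try to learn the fine part and align its measurements with it. We exclude the first strategy by a lower bound on the leakage that holds for every measurement. We exclude the second by bounding what the protocol learns, using the logarithmic Sobolev method of \cite{ALPC}, which was applied to adaptive tomography in \cite{KLMR}. A transport inequality then shows that so little knowledge cannot help. The idea of placing a change of parameter partly in the law of a hidden Gaussian signal and partly in the state comes from quantum noise spectroscopy \cite{Ng}.

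\section{Setting}\label{sec:setting}

We use the sampling model of \cite{Vid} and add one layer of noise.

\paragraph{Record.}
The record $B$ is a standard fBm with exponent $H\in(0,1)$, restricted to the grid $\{1/n,2/n,\dots,1\}$, where $n=2^J\ge8$. By self-similarity, another spacing or variance only multiplies the record by a constant, which the encoding discards.

\paragraph{Encoding.}
Functions on the grid carry the inner product $\ip fg=n^{-1}\sum_t\overline{f(t)}g(t)$. The point $1/n+\sum_{i=1}^Jb_i2^{-i}$ is labelled by its bits, and qubit $i$ carries $b_i$. Thus qubit $1$ is the coarsest, which reverses the order used in \cite{Vid}. The constant function $\one$ is the unit vector $\ket+^{\otimes J}$, and the encoded state is $B/\|B\|$.

\paragraph{Multiresolution indexing.}
The Haar space $V_j=(\mathbb C^2)^{\otimes j}\otimes\ket+^{\otimes(J-j)}$ consists of the functions that are constant on dyadic blocks of length $2^{-j}$. Its projector $\Pi_j$ averages over these blocks. For a random function $f$, Jensen's inequality gives
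\begin{equation}\label{eq:haar}
\E\|f-\Pi_jf\|^2\le\max_{|t-t'|\le2^{-j}}\E|f(t)-f(t')|^2 .
\end{equation}

\paragraph{Noise.}
A known qubit channel $\Lambda$, with adjoint $\Lambda^*$, acts independently on every qubit of every copy. The states $\omega_0,\omega_1$ and the number $D\in[0,\infty]$ are those of Section~\ref{sec:intro}. We use two conditions.
\begin{itemize}
\item[(N1)] There is a Hermitian $O$ with $\Lambda^*(O)=\proj-$.
\item[(N2)] $\Lambda$ has four linearly independent Kraus operators; equivalently, its Choi matrix is positive definite.
\end{itemize}
Condition (N1) holds whenever $\Lambda$ is invertible as a linear map, and it implies $D>0$. The depolarizing channel $\Lambda(\omega)=(1-\eta)\omega+\eta I/2$ satisfies both conditions for $0<\eta<1$.

\paragraph{Access model.}
The record is drawn once, and a \emph{protocol} receives $M\ge2$ noisy copies of its encoding in turn. On each copy it performs an arbitrary measurement $(F_y)_y$, which may depend on the earlier outcomes and on a random seed. It then reports an estimate $\widehat H$. There is no loss in taking the outcome sets finite \cite{CDS}. A layer of input noise followed by ideal processing is also what remains when a state is loaded into a fault-tolerant machine \cite{KPC}.

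\medskip
Constants $c,C$ are positive and never depend on $n$, $M$, the protocol, or the quantities $j,K,\theta$ introduced below. For nonnegative quadratic forms in a centred real Gaussian vector we use the bound $\E Q_1Q_2\le3\,\E Q_1\,\E Q_2$.

\section{Screened Level Tests}\label{sec:screen}

A screened test reads the fine-scale energy from three qubits. It uses all coarser qubits to discard copies in which the reading is likely to come from noise.

\subsection{The Screen}

\begin{proposition}[Sequential screen]\label{prop:screen}
Let $0<d_1<D$ and $\epsilon_0>0$. For every $j$ there is a two-outcome measurement on $j$ qubits, with acceptance operator $S_j$, such that $\Phi_j=(\Lambda^*)^{\otimes j}(S_j)$ satisfies
\[
2^{-j}\tr\Phi_j\ge1-\epsilon_0,\qquad \ip f{\Phi_jf}\le C\,2^{-d_1(j-i)}\|f\|^2 .
\]
The second bound holds for $0\le i\le j$ and every $f$ whose qubits $i+1,\dots,j$ are in the state $\ket+$.
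\end{proposition}

\begin{proof}
By the theorem of Hiai and Petz \cite{HP}, the largest relative entropy between the outcome laws of a measurement on $\omega_1^{\otimes m}$ and on $\omega_0^{\otimes m}$, divided by $m$, tends to $D$. Fix $m$ and a measurement for which it exceeds $d_1m$ bits. The variational formula for relative entropy gives a real score $\varphi$ of the outcome such that $\E\varphi>d_1m$ under $\omega_1^{\otimes m}$ and $\E2^\varphi\le1$ under $\omega_0^{\otimes m}$.

Divide the qubits into groups of $m$, starting at qubit $j$ and moving toward qubit $1$, and ignore an incomplete last group. Measure every group, and let $W_k$ be the sum of the first $k$ scores. Accept if $W_k\ge d_1mk-a$ for all $k$.

The number $2^{-j}\tr\Phi_j$ is the acceptance probability under $\omega_1^{\otimes j}$. In that state $W_k-d_1mk$ is a random walk with positive drift. The infimum of such a walk over all times is finite almost surely, so a large $a$, independent of $j$, gives the first bound. If qubits $i+1,\dots,j$ enter the channel in the state $\ket+$, the first $k=\lfloor(j-i)/m\rfloor$ groups are independent copies of $\omega_0^{\otimes m}$. Markov's inequality for $2^{W_k}$ then bounds the acceptance probability by $2^{a-d_1mk}$.
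\end{proof}

Assume (N1) and let $0\le j\le J-3$. The \emph{screened test at level $j$} applies the screen to qubits $1,\dots,j$ and measures $O$ on each of the next three qubits. For $r=1,2$, let $G_r$ be the product of the acceptance indicator and the values read on qubits $j+r$ and $j+r+1$. Operators are extended by the identity on the qubits not mentioned.

\begin{proposition}[Screened energies]\label{prop:energy}
With $E_r=\ip B{(\Phi_j\otimes\proj{--}_{j+r,j+r+1})B}$,
\[
\E(G_r\mid B)=\frac{E_r}{\|B\|^2},\qquad \E(G_r^2\mid B)\le C\,\frac{\ip B{\Phi_jB}}{\|B\|^2}.
\]
If $0<d<d_1$, then $\E\ip B{\Phi_jB}\le C\,2^{-j\min(d,2H)}$, uniformly in $H$.
\end{proposition}

\begin{proof}
The first two statements follow from (N1) and the boundedness of $O$. For the third, write $B=\sum_{i=0}^jB^{(i)}$. Here $B^{(i)}$ is the component with qubits $i+1,\dots,j$ in the state $\ket+$ and, if $i\ge1$, qubit $i$ in the state $\ket-$. Projecting qubit $i$ on $\ket-$ takes half an increment at lag $2^{-i}$, so $\E\|B^{(i)}\|^2\le2^{-2Hi}$. The same bound holds for $i=0$. By Minkowski's inequality and Proposition~\ref{prop:screen},
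\[
\big(\E\ip B{\Phi_jB}\big)^{1/2}\le C\sum_{i=0}^j2^{-Hi-d_1(j-i)/2}\le C\,2^{-j\min(d,2H)/2}\sum_{i=0}^j2^{-(d_1-d)(j-i)/2},
\]
and the last sum is bounded.
\end{proof}

\subsection{Readout under Pauli Noise}\label{sec:pauli}

Suppose that $\Lambda$ applies a random Pauli operator, and let $p\in(0,\frac12)$ be the total probability of $Y$ and $Z$. Then $\omega_1=I/2$ and $\omega_0=(1-p)\proj++p\proj-$, so
\begin{equation}\label{eq:pauli}
D=-\tfrac12\log_2\{4p(1-p)\},\qquad O=\frac{\proj--pI}{1-2p}.
\end{equation}
We may take $m=1$ and use the log-likelihood ratio as the score. The whole test then consists of a Hadamard gate on every qubit and a measurement in the computational basis, and one such setting serves every level. The screen accepts a string if, for each $k$, the $k$ bits ending at position $j$ contain at least $\vartheta k-a'$ ones, for constants $\vartheta<\frac12$ and $a'$. Independent Pauli errors of the Hadamard gates and symmetric readout errors only change the value of $p$.

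\section{Estimating the Hurst Exponent}\label{sec:hurst}

As in \cite{Vid}, we remove the unknown norm $\|B\|$ by a log contrast and calibrate the contrast by exact traces.

\subsection{Calibration and Estimator}

Fix a compact interval $\Theta\subset(0,1)$ and numbers $0<d<d_1<D$, and put
\[
\kappa(H)=1+4H-\min(d,2H),\qquad \ell_j(H)=\tfrac12\log_2(\E_HE_1/\E_HE_2).
\]
Let $\bar G_r$ be the average of $G_r$ over $\lfloor M/2\rfloor$ screened tests at level $j$. Define $\widehat H_j$ as a point of $\Theta$ at which $\ell_j$ is closest to $\frac12\log_2(\bar G_1/\bar G_2)$. If either average is not positive, take any point of $\Theta$.

\begin{proposition}[Error at one level]\label{prop:level}
If $\epsilon_0$ is small enough, depending only on $\Theta$, then for all $H\in\Theta$ and $A>0$,
\[
\Pr\nolimits_H\big(|\widehat H_j-H|>A\sigma_j\big)\le CA^{-2},\qquad \sigma_j^2=2^{-j}\big(1+2^{\kappa(H)j}/M\big).
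\]
\end{proposition}

\begin{proof}
\emph{Calibration.} Put $x=2^{-j-r-1}$ and $\Delta(t)=B(t)-B(t+x)-B(t+2x)+B(t+3x)$. Let $t_0$ range over the grid points of the first dyadic block whose bits $j+r$ and $j+r+1$ vanish, and put $\Delta_{t_0}=(\Delta(t_0+k2^{-j}))_{0\le k<2^j}$. Then $E_r$ is the average over $t_0$ of $2^{-j-4}\Delta_{t_0}^\top\Phi_j\Delta_{t_0}$.

Each $\Delta_{t_0}$ has covariance $x^{2H}\Gamma_r$, where $(\Gamma_r)_{kk'}=g_H(2^{r+1}(k-k'))$ and
\[
g_H(k)=-\tfrac12\sum_{i,i'=0}^3c_ic_{i'}|k+i-i'|^{2H},\qquad(c_0,\dots,c_3)=(1,-1,-1,1).
\]
The filter has two vanishing moments. Taylor's formula therefore bounds $|g_H(k)|+|\partial_Hg_H(k)|$ by $C(1+|k|)^{2H-4}\log(2+|k|)$. This is summable, so $\|\Gamma_r\|+\|\partial_H\Gamma_r\|\le C_\Theta$. Now
\[
\E E_r=2^{-4}x^{2H}e_r(H),\qquad e_r(H)=g_H(0)-2^{-j}\tr\{(I-\Phi_j)\Gamma_r\}.
\]
Since $I-\Phi_j\ge0$, the trace term and its derivative in $H$ are at most $C_\Theta\epsilon_0$ in absolute value. The variance $g_H(0)=1+2\cdot4^H-9^H$ is bounded away from zero on $\Theta$. For small $\epsilon_0$ we obtain $\E E_r\asymp2^{-2Hj}$, and $\ell_j(H)=H+\frac12\log_2(e_1/e_2)$ has derivative at least $\frac12$.

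\emph{Record and shot errors.} Because $0\le\Phi_j\le I$, the variance of $\Delta_{t_0}^\top\Phi_j\Delta_{t_0}$ is at most $Cx^{4H}2^j$. Hence $E_r$ has relative variance at most $C2^{-j}$. Given $B$, the statistic $\|B\|^2\bar G_r$ has mean $E_r$ and variance at most $C\|B\|^2\ip B{\Phi_jB}/M$. By Proposition~\ref{prop:energy}, the expectation of this variance is at most $C2^{-j\min(d,2H)}/M$. Together,
\[
\E\big(\|B\|^2\bar G_r/\E E_r-1\big)^2\le C\sigma_j^2 .
\]
We may assume $A\sigma_j<1$. If both relative errors are at most $cA\sigma_j$, then both averages are positive and the observed contrast is within $A\sigma_j/4$ of $\ell_j(H)$. In that case $|\widehat H_j-H|\le A\sigma_j$. Chebyshev's inequality completes the proof.
\end{proof}

The level is chosen from the data. Put
\[
j_0=\min\{J-3,\lfloor\tfrac15\log_2M\rfloor\},\qquad j(H)=\min\{J-3,\lfloor\kappa(H)^{-1}\log_2M\rfloor\}.
\]
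Half of the copies give the pilot $\widetilde H=\widehat H_{j_0}$, and the other half give $\widehat H=\widehat H_{j(\widetilde H)}$.

\subsection{The Noise Threshold}

Write $\rho(\kappa)=n^{-1/2}+M^{-1/(2\kappa)}$.

\begin{theorem}[Sharp noise threshold]\label{thm:main}
\emph{(a) Attainable rate.} Assume (N1) and let $0<d<D$. For the estimator above, $(\widehat H-H)/\rho(\kappa(H))$ is bounded in probability, uniformly in $n$, $M$ and $H\in\Theta$. In particular, if $D>2\max\Theta$, the choice $d=2\max\Theta$ gives the rate
\[
\rho(1+2H)=n^{-1/2}+M^{-1/(4H+2)}.
\]

\emph{(b) Noiseless benchmark.} Let $\Lambda$ be any channel, the identity included, and let $H\in(0,1)$. There is $c>0$ such that, for all $n$ and $M$ and with $\varepsilon=c\rho(1+2H)$, every protocol satisfies
\begin{equation}\label{eq:lower}
\max_{H'\in\{H,H+\varepsilon\}}\Pr\nolimits_{H'}\big(|\widehat H-H'|\ge\varepsilon/2\big)\ge\tfrac14 .
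\end{equation}

\emph{(c) Beyond the threshold.} Assume (N2) and $D<2H$. There are $\delta,c>0$, depending only on $\Lambda$ and $H$, such that \eqref{eq:lower} holds for all $n$, $M$ and every protocol with $\varepsilon=c\rho(1+2H+\delta)$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} The function $\kappa$ takes values in $[1,5]$ and is $4$-Lipschitz. If $|j-j(H)|\le1$, then $\sigma_j\le C\rho(\kappa(H))$. If $j_0=J-3$, the function $j(\cdot)$ is constant. Otherwise $\sigma_{j_0}\le CM^{-1/10}$. In that case $|j(\widetilde H)-j(H)|\le1$ unless $|\widetilde H-H|>1/(4\log_2M)$, an event of probability at most $CM^{-1/5}\log^2M\le CM^{-1/6}$.

Given $B$, the second stage at a prescribed level is independent of the pilot. A union bound over three levels therefore gives
\[
\Pr\nolimits_H\big\{|\widehat H-H|>A\rho(\kappa(H))\big\}\le CA^{-2}+CM^{-1/6}.
\]
The left side vanishes when $A\ge M^{1/2}$. It is thus at most $CA^{-1/3}$ for all $A\ge1$.

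\emph{Lower bounds.} Take $\delta=0$ in (b), and take $\delta$ from Proposition~\ref{prop:info} below in (c). Let $K=\max\{8,\lceil M^{1/(1+2H+\delta)}\rceil\}$, so that $\min(K,n)^{-1/2}\asymp\rho(1+2H+\delta)$.

Suppose first that $K\le n$. Section~\ref{sec:family} constructs records $B^\theta$, $0\le\theta\le\varepsilon$, of which $B^0$ is fBm with exponent $H$. By Lemma~\ref{lem:interp}, $B^\varepsilon$ is within $C\varepsilon\sqrt K$ in total variation of a constant multiple of fBm with exponent $H+\varepsilon$. By Proposition~\ref{prop:info}, the outcome laws of the protocol on $B^0$ and $B^\varepsilon$ are within $C\varepsilon\sqrt K$ of each other. If $K>n$, the last statement of Lemma~\ref{lem:interp} puts the two fBm records themselves, up to scale, within $C\varepsilon\sqrt n$.

In either case, for small $c$, the laws of $\widehat H$ under $H$ and $H+\varepsilon$ differ by at most $\frac12$. The events $|\widehat H-H|<\varepsilon/2$ and $|\widehat H-H-\varepsilon|<\varepsilon/2$ are disjoint, and \eqref{eq:lower} follows.
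\end{proof}

\subsection{Cost}

Call $\kappa>0$ \emph{sufficient at $H$} if some protocol with $M=\lceil n^\kappa\rceil$ copies makes $\sqrt n(\widehat H-H')$ bounded in probability, uniformly in $n$ and in the true exponent $H'$ in a neighbourhood of $H$. Let $\kappa^*(H)$ be the infimum of the sufficient values.

\begin{proposition}[Cost of root-$n$ accuracy]\label{prop:cost}
Assume (N1) and (N2). If $D\ge2H$, then $\kappa^*(H)=1+2H$, as for ideal qubits. If $D<2H$, then
\[
1+2H<\kappa^*(H)\le1+4H-D .
\]
\end{proposition}

\begin{proof}
Let $\kappa>1+4H-\min(D,2H)$. Choose $d<D$ and an interval $\Theta$ around $H$ on which $\kappa(\cdot)\le\kappa$. Theorem~\ref{thm:main}(a) shows that $\kappa$ is sufficient. Conversely, let $\kappa<1+2H+\delta$, with $\delta=0$ in general and $\delta>0$ in case (c). The separation $\varepsilon$ in \eqref{eq:lower} then tends to zero while $\varepsilon\sqrt n\to\infty$, so $\kappa$ is not sufficient. The identity channel satisfies (N1) with $D=\infty$, and parts (a) and (b) do not use (N2).
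\end{proof}

For depolarizing noise of strength $\eta$, formula \eqref{eq:pauli} applies with $p=\eta/2$. The condition $D\ge2H$ becomes
\[
(1-\eta)^2+16^{-H}\ge1 .
\]
Table~\ref{tab:threshold} lists the critical strengths. A copy is free of Pauli errors with probability $(1-3\eta/4)^J$, which tends to zero as $n$ grows. The constant in Theorem~\ref{thm:main}(a) is unaffected by this.

\begin{table}[t]
\centering\small
\begin{tabular}{l ccccccc}
\toprule
$H$ & $0.2$ & $0.35$ & $0.5$ & $0.65$ & $0.8$ & $0.9$ & $\to1$\\
\midrule
$1-\sqrt{1-16^{-H}}$ & $0.348$ & $0.212$ & $0.134$ & $0.086$ & $0.056$ & $0.042$ & $0.032$\\
\bottomrule
\end{tabular}
\caption{Critical depolarizing strength. Below it, the readout of Section~\ref{sec:pauli} has the noiseless minimax rate. Above it, no protocol has the noiseless exponent.}
\label{tab:threshold}
\end{table}

\section{Information in Adaptive Readouts}\label{sec:lower}

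This section proves the two results on which the lower bounds rest. Throughout, $H$ is fixed, $K$ is an integer with $8\le K\le n$, and $0<\varepsilon\le cK^{-1/2}$ with $c$ small. We write $s=K^{-2H}$, the order of the energy above frequency $K$.

\subsection{An Interpolating Family of Records}\label{sec:family}

We start from the expansion
\begin{equation}\label{eq:series}
B(t)=a_0Z_0t+\sum_{k\ge1}a_k\{Z_k\sin k\pi t+Z_k'(1-\cos k\pi t)\},
\end{equation}
with independent standard normal variables, $a_0^2=H$, and
\[
a_k^2=\frac{2H}{k\pi}\int_0^1(t^{2H-1}-t)\sin k\pi t\,dt .
\]
For $H>\frac12$ it is due to Igl\'oi \cite{Igloi}; see also \cite{Ndaoud}. We check that it holds for every $H$. Two integrations by parts in the tail of $\int_0^\infty x^{2H-1}\sin x\,dx=\Gamma(2H)\sin\pi H$ give
\[
a_k^2=\frac{2H}{(k\pi)^{2H+1}}\Big\{\Gamma(2H)\sin\pi H+(2H-1)(2H-2)\int_{k\pi}^\infty x^{2H-3}\sin x\,dx\Big\}
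\]
for $H<\frac12$, and analyticity extends this identity to $(0,1)$. The integral is at most $2(k\pi)^{2H-3}$ in absolute value, so the second term in braces is at most $(4/\pi)(1-H)$ in absolute value. The first is at least $1.38(1-H)$, because $\Gamma(2H+1)\ge0.88$ and $\sin\pi H\ge\pi H(1-H)$. Hence $a_k^2>0$. The numbers $-2a_k^2$ are the cosine coefficients of $t^{2H}-Ht^2$ on $[0,1]$. The increments of \eqref{eq:series} therefore have variance $|t-t'|^{2H}$, as required.

The same formula shows that $\log a_k+(H+\frac12)\log k$ and its derivative in $H$ are bounded, uniformly in $k\ge1$ and locally uniformly in $H$. Put $\alpha_k(\theta)=K^\theta a_k(H+\theta)$ for $0\le\theta\le\varepsilon$. Then
\begin{gather}
|\partial_\theta\log\alpha_0|\le C\log K,\qquad|\partial_\theta\log\alpha_k|\le C+|\log(k/K)|\quad(k\ge1),\label{eq:logder}\\
\alpha_k^2+(\partial_\theta\alpha_k)^2\le CK^{-H}k^{-H-1}\quad(k>K).\label{eq:tail}
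\end{gather}
The right side of \eqref{eq:tail} sums to at most $Cs$ over all $k>K$. Since $n\ge K$, it sums to at most $Cs/K$ over those $k>K$ that lie in one residue class modulo $2n$.

Let $B^{\rm low}$ be the part of \eqref{eq:series} with $0\le k\le K$, at exponent $H$. Define
\begin{gather*}
\chi(t)=\frac1K\sum_{k=1}^K\cos k\pi t,\qquad R^\theta=\sum_{k>K}\{\alpha_k(\theta)-\alpha_k(0)\}Z_k',\\
B^\theta=B^{\rm low}+\sum_{k>K}\alpha_k(\theta)\{Z_k\sin k\pi t+Z_k'(1-\cos k\pi t)\}-R^\theta(1-\chi).
\end{gather*}
The last term keeps the constant in the series from moving with $\theta$. Such a movement would be a coarse feature, which noise does not hide.

\begin{lemma}[Endpoints]\label{lem:interp}
Let $B'$ be a record with exponent $H+\varepsilon$. The laws of $B^\varepsilon$ and $K^\varepsilon B'$ differ by at most $C\varepsilon\sqrt K$ in total variation. For $K=n$, the same is true of $B^0$ and $K^\varepsilon B'$.
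\end{lemma}

\begin{proof}
Condition on the variables with $k>K$. Both $B^\varepsilon$ and $K^\varepsilon B'$ are then the same affine function of $2K+1$ independent normal coefficients. Their standard deviations are $\alpha_k(0)$ in the first case and $\alpha_k(\varepsilon)$ in the second. Their means vanish, except that in $B^\varepsilon$ the coefficients of $1-\cos k\pi t$ have mean $-R^\varepsilon/K$. We have $\E(R^\varepsilon)^2\le C\varepsilon^2s$, and $\varepsilon\log K$ is bounded. By \eqref{eq:logder}, the expected relative entropy is at most
\[
C\varepsilon^2\Big\{\log^2K+\sum_{k=1}^K\big(1+\log(K/k)\big)^2+sK^{-2}\sum_{k=1}^Kk^{2H+1}\Big\}\le C\varepsilon^2K .
\]
Pinsker's inequality gives the first statement.

On the grid, the trigonometric functions in \eqref{eq:series} depend only on $k$ modulo $2n$. A record with exponent $H+\theta$, multiplied by $n^\theta$, is thus a fixed linear function of $4n+1$ independent centred normal variables. One has variance $\alpha_0^2$. For each $1\le r\le2n$, two have variance $\sum_{k\equiv r}\alpha_k^2$. By \eqref{eq:logder}, \eqref{eq:tail} and $\alpha_r^2\ge cs/n$, the logarithmic derivative of this variance is at most $C(1+|\log(r/n)|)$ in absolute value. The relative entropy between $\theta=0$ and $\theta=\varepsilon$ is again at most $C\varepsilon^2n$.
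\end{proof}

From now on we cut the sums over $k>K$ at an arbitrary finite frequency. All bounds are uniform in the cutoff, and the outcome laws of a protocol converge as it is removed. Let $h=\partial_\theta B^\theta$. For a constant $\gamma\in(0,1]$ to be chosen later, put
\[
j=\min\{J,\lceil(1+\gamma)\log_2K\rceil\},\qquad\text{so that}\quad K\le2^j\le2K^{1+\gamma}.
\]
For $u\in V_j$ define $\|u\|_*=\|u\|+\sum_{i=0}^j2^{Hi}\|u-\Pi_iu\|$.

\begin{lemma}[Coarse and fine parts]\label{lem:parts}
Fix $\theta\in[0,\varepsilon]$. There are a $\sigma$-field $\F$, a standard normal vector $z$ independent of $\F$, and decompositions
\[
B^\theta=b+Lz=u+v+w,\qquad h=v'+w',
\]
with the following properties.
\begin{itemize}
\item[(i)] The vector $b$ is $\F$-measurable. The map $L$ is deterministic, with $\|L\|^2\le Cs/K$ and $\|(I-\Pi_j)L\|_{\rm HS}^2\le CsK^{-\gamma H}$.
\item[(ii)] The vectors $v,v'$ are images of $z$ under deterministic linear maps into $V_j$ of squared norm at most $Cs/K$. Moreover $\E(\|w\|^2+\|w'\|^2)\le CsK^{-\gamma H}$.
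\item[(iii)] The vector $u\in V_j$ is $\F$-measurable and $\E\|u\|_*^2\le Cj^2$. The number $\mu=\ip\one u$ equals $\ip\one{B^\theta}$, and $\Pr(|\mu|<x)\le Cx$ for $x>0$.
\item[(iv)] $\E\|h\|^2\le Cs$ and $\E(\|h\|/\|B^\theta\|)^3\le Cs^{3/2}$.
\end{itemize}
Almost surely, the curve $\theta\mapsto B^\theta$ avoids zero.
\end{lemma}

\begin{proof}
\emph{Norms.} Let $\xi=(Z_k,Z_k')_{k>K}$ and
\[
L_0\xi=\sum_{k>K}\alpha_k(\theta)(Z_k\sin k\pi t-Z_k'\cos k\pi t)+R^\theta\chi,\qquad L_1=\partial_\theta L_0 .
\]
Then $B^\theta-B^{\rm low}-L_0\xi$ is a constant function that does not depend on $\theta$, and $h=L_1\xi$. Parseval's identity on the $2n$ points of a full period and the Cauchy--Schwarz inequality give, for real $\beta_k$ and $x_k$,
\[
\Big\|\sum_k\beta_kx_ke^{ik\pi t}\Big\|^2\le2\Big(\max_r\sum_{k\equiv r\ (2n)}\beta_k^2\Big)\sum_kx_k^2 .
\]
In particular $\|\chi\|^2\le2/K$. With \eqref{eq:tail}, this yields the first two of the bounds
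\begin{equation}\label{eq:norms}
\|L_a\|^2\le Cs/K,\qquad\|L_a\|_{\rm HS}^2\le Cs,\qquad\|(I-\Pi_j)L_a\|_{\rm HS}^2\le CsK^{-\gamma H}\qquad(a=0,1).
\end{equation}
The third is trivial if $j=J$. Otherwise $2^j\ge K^{1+\gamma}$. The multiple of $\chi$ contributes at most $Cs/K$. By \eqref{eq:haar}, the trigonometric sum contributes at most
\[
CK^{-H}\sum_kk^{-H-1}\min(1,k^24^{-j})\le CK^{-H}2^{-Hj}\le CsK^{-\gamma H}.
\]

\emph{Decomposition.} Choose a unit vector $e$ such that the linear functional $\xi\mapsto\ip\one{B^\theta-B^{\rm low}}$ vanishes on $e^\perp$. Write $\xi=\zeta e+z$ with $z\in e^\perp$. Let $\F$ be generated by $\zeta$ and the variables with $k\le K$. Then $\mu=\ip\one{B^\theta}$ is $\F$-measurable, and
\[
B^\theta=\mu\one+(I-\Pi_0)(B^{\rm low}+\zeta L_0e+L_0z).
\]
Put $Lz=(I-\Pi_0)L_0z$, $u=\mu\one+(\Pi_j-\Pi_0)B^{\rm low}$, $v=\Pi_jLz$ and $v'=\Pi_jL_1z$. The remainders are
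\[
w=(I-\Pi_j)(B^{\rm low}+L_0\xi)+\zeta(\Pi_j-\Pi_0)L_0e,\qquad w'=(I-\Pi_j)L_1\xi+\zeta\Pi_jL_1e .
\]
The increments of $B^{\rm low}$ have no larger variance than those of fBm, so $\E\|(I-\Pi_i)B^{\rm low}\|^2\le2^{-2Hi}$ by \eqref{eq:haar}. Together with \eqref{eq:norms} and $\E\mu^2\le C$, this gives (i), (ii) and the bound on $\|u\|_*$. The drift term alone gives the normal variable $\mu$ a variance of at least $H/4$, which completes (iii).

\emph{Small norms.} The functions $\sin k\pi t$, $1\le k\le7$, are orthogonal on the grid and have squared norm $\frac12$. Given all variables except $Z_1,\dots,Z_7$, the projection of $B^\theta$ on their span has a bounded density on $\mathbb R^7$. Hence $\E\|B^\theta\|^{-6}\le C$. As $h$ is Gaussian, $\E\|h\|^6\le Cs^3$, and (iv) follows by the Cauchy--Schwarz inequality. The last statement holds because a smooth curve in $\mathbb R^7$ has measure zero.
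\end{proof}

\subsection{Two Properties of Noisy Measurements}

For a measurement $(F_y)$ on $J$ qubits with nonzero elements, put
\[
A_y=(\Lambda^*)^{\otimes J}(F_y),\qquad|f|_y=\ip f{A_yf}^{1/2},\qquad q_y=2^{-j}\tr(\Pi_jA_y).
\]
Then $\sum_y|f|_y^2=\|f\|^2$, and the record $f$ produces outcome $y$ with probability $|f|_y^2/\|f\|^2$. The numbers $q_y$ form the outcome law of the maximally mixed state on $V_j$. For inputs in $V_j$, the last $J-j$ qubits leave the channel in a fixed state. Hence $\Pi_jA_y\Pi_j$ can be identified with $(\Lambda^*)^{\otimes j}(F_y')$ for a measurement $(F'_y)$ on $j$ qubits.

The first property is that no noisy measurement resolves all $2^j$ directions of $V_j$.

\begin{lemma}[Loss of resolution]\label{lem:blur}
Under (N2), every $A_y$ is positive definite. There is $\nu>0$, depending only on $\Lambda$, such that $\sum_y\|\Pi_jA_y\Pi_j\|\le2^{(1-\nu)j}$.
\end{lemma}

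\begin{proof}
By (N2), $\Lambda=(1-\eta_0)\Lambda'+\eta_0\tr(\cdot)I/2$ for some channel $\Lambda'$ and some $\eta_0\in(0,1)$. In particular $A_y\ge(\eta_0/2)^J\tr(F_y)I$. Expand $(\Lambda^*)^{\otimes j}(F_y')$ according to the set $S$ of qubits on which the second term acts. The term of $S$ is $I_S\otimes A_{y,S}$, where $(A_{y,S})_y$ is a measurement on $j-|S|$ qubits. Thus $\sum_y\|A_{y,S}\|\le\sum_y\tr A_{y,S}=2^{j-|S|}$. Averaging over $S$ gives $(2-\eta_0)^j$.
\end{proof}

The second property is the only place where the threshold enters. The coarse part of the record leaks into almost every outcome that the fine part can produce, even when the measurement is designed with full knowledge of the coarse part.

\begin{lemma}[Unavoidable leakage]\label{lem:floor}
Assume (N2) and $D<2H$. There are $d_*\in(0,2H)$ and $\lambda,c,C>0$, depending only on $\Lambda$ and $H$, with the following property. For every $j$, every $u\in V_j$ and every measurement, put $\mu=\ip\one u$ and
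\[
\mathcal N=\{y:|u|_y^2<c|\mu|^22^{-d_*j}q_y\}.
\]
Then $|\mu|^2\sum_{y\in\mathcal N}q_y\le C2^{-\lambda j}\|u\|_*^2$.
\end{lemma}

\begin{proof}
The claim is trivial for bounded $j$. Let $U:\mathbb C^2\to\mathbb C^2\otimes\mathbb C^4$ be the Stinespring isometry of $\Lambda$, and let $\psi$ be the standard purification of $\omega_1$. We construct an operator on the environment alone that turns $U^{\otimes j}u$ into an approximate purification of a multiple of $\omega_1^{\otimes j}$. Fix $d_0\in(D,2H)$.

\emph{One qubit in an arbitrary state.} The Kraus operators of $\Lambda$ span all $2\times2$ matrices. Every linear map from $\mathbb C^2$ into the output qubit tensored with another space therefore has the form $(I\otimes T_0)U$. Choose $T_0$ so that $(I\otimes T_0)Uf=\psi\otimes f$, where $f$ and the purifying half of $\psi$ belong to the new environment. This map is an isometry.

\emph{A block in the state $\ket+^{\otimes m}$.} There are $\lambda_0>0$ and, for every $m$, an operator $T_1$ on the environment of $m$ qubits such that $\phi=(I\otimes T_1)U^{\otimes m}\ket+^{\otimes m}$ satisfies
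\begin{equation}\label{eq:block}
\|T_1\|\le2^{d_0m/2},\qquad\|\phi\|\le1,\qquad\|\phi-\psi^{\otimes m}\|\le2\cdot2^{-\lambda_0m}.
\end{equation}
We use the typical projectors familiar from proofs of Stein's lemma \cite{BS}. Put $\Omega_a=\omega_a^{\otimes m}$, which is invertible by (N2). Let $S$ be the entropy of $\omega_1$ in bits, and let $x=(d_0-D)/2$. Let $P_1$ project on the eigenvalues of $\Omega_1$ that are at most $2^{-m(S-x)}$. Let $P_0$ project on the eigenvalues of $\Omega_0$ that are at least $2^{-m(S+D+x)}$. Since $S+D=-\tr\omega_1\log_2\omega_0$, Hoeffding's inequality gives $\tr\{(I-P_a)\Omega_1\}\le2^{-2\lambda_0m}$ for $a=0,1$.

Identify a bipartite vector with a matrix whose rows are indexed by the output. Operators on the environment then act by multiplication on the right. The vector $\psi^{\otimes m}$ becomes $\Omega_1^{1/2}$, and $U^{\otimes m}\ket+^{\otimes m}$ becomes a matrix $W$ with $WW^*=\Omega_0$. Let $T_1$ multiply by $W^*\Omega_0^{-1}P_0P_1\Omega_1^{1/2}$. Its norm is at most $2^{m(S+D+x)/2}2^{-m(S-x)/2}=2^{d_0m/2}$, and $\phi$ becomes $P_0P_1\Omega_1^{1/2}$. This proves \eqref{eq:block}.

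\emph{All qubits.} For a fixed integer $N$, put $m=\lfloor j/(N+2)\rfloor$, $i_0=j-Nm$ and $i_k=i_0+km$. Note that $2m\le i_0\le2m+N+2$. Let $T=T_0^{\otimes i_0}\otimes T_1^{\otimes N}$. Then
\[
\|T\|\le C2^{d_*j/2},\qquad d_*=d_0+\frac{4\log_2\|T_0\|}{N+2},
\]
and we choose $N$ so large that $d_*<2H$.

The map $\widetilde U=(I\otimes T)U^{\otimes j}$ is the tensor product of an isometry and $N$ block maps. Each block map has norm at most $2^{Hm}$ and does not lengthen $\ket+^{\otimes m}$. On $V_{i_k}$, $k\ge1$, the norm of $\widetilde U$ is therefore at most $2^{Hkm}\le2^{-Hm}2^{Hi_{k-1}}$. Applying this to the components $(\Pi_{i_k}-\Pi_{i_{k-1}})u$ gives
\[
\|\widetilde U(u-\Pi_{i_0}u)\|\le2^{-Hm}\sum_{k=1}^N2^{Hi_{k-1}}\|u-\Pi_{i_{k-1}}u\|\le2^{-Hm}\|u\|_* .
\]
By \eqref{eq:block}, $\widetilde U\Pi_{i_0}u$ is within $2N2^{-\lambda_0m}\|u\|$ of $\psi^{\otimes j}\otimes g$. Here $g$ is a vector of the environment with $\|g\|=\|\Pi_{i_0}u\|\ge|\mu|$. Consequently
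\[
\psi^{\otimes j}\otimes g=\widetilde Uu+f,\qquad\|f\|^2\le C2^{-\lambda j}\|u\|_*^2,\qquad\lambda=\frac{2\min(H,\lambda_0)}{N+2}.
\]

\emph{Measurement.} Apply $(F_y')^{1/2}$ to the output qubits. It commutes with $T$, so
\[
|\mu|\sqrt{q_y}\le\|T\|\,|u|_y+\|(F_y')^{1/2}f\| .
\]
For small $c$ and $y\in\mathcal N$, the first term on the right is at most half of the left side. Then $|\mu|^2q_y\le4\|(F_y')^{1/2}f\|^2$, and these bounds sum to at most $4\|f\|^2$.
\end{proof}

\subsection{The Information Bound}

We need two inequalities for the standard normal law $G$ on a Euclidean space, with relative entropy in nats. For a law $P$ with a smooth positive density, the logarithmic Sobolev inequality \cite{Gross} and Talagrand's inequality \cite{Tal} state that
\begin{equation}\label{eq:gauss}
\KL(P\|G)\le\tfrac12\int\Big\|\nabla\log\frac{dP}{dG}\Big\|^2dP,\qquad W_2^2(P,G)\le2\KL(P\|G),
\end{equation}
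where $W_2$ is the quadratic Wasserstein distance.

\begin{proposition}[Distance between outcome laws]\label{prop:info}
If $M\le K^{1+2H}$, the outcome laws of any protocol on $B^0$ and on $B^\varepsilon$ differ by at most $C\varepsilon\sqrt K$ in total variation. If (N2) holds and $D<2H$, there is $\delta>0$, depending only on $\Lambda$ and $H$, such that the same is true for $M\le K^{1+2H+\delta}$.
\end{proposition}

\begin{proof}
\emph{Reduction to one copy.} Fix the seed of the protocol. Let $I(\theta)$ be the Fisher information about $\theta$ in the $M$ outcomes, computed with all the normal variables known and then averaged over them. Integrating the derivative of the outcome probabilities bounds the total variation distance by $\frac12\int_0^\varepsilon I(\theta)^{1/2}d\theta$. It suffices to prove $I(\theta)\le CK$.

Fix $\theta$ and write $B=B^\theta$. The score of one outcome is the centred version of $2\operatorname{Re}\ip h{A_yB}/|B|_y^2$, and the scores of successive copies are martingale differences. Hence
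\begin{equation}\label{eq:chain}
I(\theta)\le4\sum_{i=1}^M\E\frac{X_i}{\|B\|^2},\qquad X_i=\sum_y\frac{|\ip h{A_yB}|^2}{|B|_y^2}\le\|h\|^2 .
\end{equation}
Here $(A_y)$ belongs to the measurement chosen for copy $i$, and outcomes of probability zero are omitted. Lemma~\ref{lem:parts}(iv) gives $I(\theta)\le CMs$, which proves the first statement.

For the second, take $\nu$, $\lambda$ and $d_*$ from Lemmas~\ref{lem:blur} and~\ref{lem:floor}. Choose $\gamma\in(0,1]$ so small that
\begin{equation}\label{eq:gamma}
2\gamma\le\nu,\qquad3\gamma\le\lambda,\qquad4\gamma+(1+\gamma)d_*\le2H .
\end{equation}
Put $\delta=\gamma H/14$ and $\tau=K^{-\gamma}/4$. Let $\mathcal G\in\F$ be the event $|\mu|\ge K^{-3\delta}$. On $\mathcal G$ we have $\|B\|^{-2}\le\mu^{-2}\le K^{6\delta}$. On its complement, H\"older's inequality and Lemma~\ref{lem:parts}(iii),(iv) give
\begin{equation}\label{eq:bad}
\E\big(X_i\|B\|^{-2};\mathcal G^c\big)\le Cs\Pr(\mathcal G^c)^{1/3}\le CsK^{-\delta}.
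\end{equation}
In the next four steps we condition on $\F$ and assume $\mathcal G$.

\emph{A Lipschitz bound.} For a measurement and vectors $f,g$, put $Q_y=|f|_y^2+|g|_y^2$ and
\[
\Psi(f,g)^2=\sum_y\frac{|\ip g{A_yu}|^2}{|u|_y^2}+\sum_y\Big(\sqrt{Q_y}-\tfrac12\sqrt\tau\,|u|_y\Big)_+^2 .
\]
Since $|\ip g{A_yu}|\le|g|_y|u|_y$ and $\sum_y|\cdot|_y^2=\|\cdot\|^2$, the function $\Psi$ is $\sqrt2$-Lipschitz in $(f,g)$.

Take $f=B-u$ and $g=h$. If $Q_y\le\tau|u|_y^2$, then $|B|_y\ge|u|_y/2$, and the term $y$ of $X_i$ is at most $8|\ip h{A_yu}|^2/|u|_y^2+8\tau|h|_y^2$. Otherwise that term is at most $Q_y\le4(\sqrt{Q_y}-\frac12\sqrt\tau|u|_y)^2$. Write $\Psi_i$ for the function of the $i$th measurement. We obtain
\begin{equation}\label{eq:pointwise}
X_i\le8\Psi_i(v+w,v'+w')^2+8\tau\|h\|^2\le16\Psi_i(v,v')^2+32(\|w\|^2+\|w'\|^2)+8\tau\|h\|^2 .
\end{equation}

\emph{A measurement independent of $z$.} Fix a measurement, which may depend on $\F$, and evaluate $\Psi$ at $(v,v')$. Both vectors have covariance at most $(Cs/K)\Pi_j$. Since $\|\Pi_jA_yu\|^2\le\|\Pi_jA_y\Pi_j\|\,|u|_y^2$, Lemma~\ref{lem:blur} bounds the mean of the first sum by $CsK^{\gamma-\nu}$.

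For the second sum, $\E_zQ_y\le CsK^\gamma q_y$ and $\E_zQ_y^2\le3(\E_zQ_y)^2$. A term with $y\in\mathcal N$ is at most $Q_y$. By Lemma~\ref{lem:floor}, these terms have total mean at most $CsK^{\gamma-\lambda}\|u\|_*^2/\mu^2$. Every term vanishes unless $4Q_y>\tau|u|_y^2$, so it is also at most $4Q_y^2/(\tau|u|_y^2)$. The terms with $y\notin\mathcal N$ therefore have total mean at most
\[
\frac{Cs^2K^{2\gamma}2^{d_*j}}{\tau\mu^2}\sum_yq_y\le\frac{CsK^{3\gamma+(1+\gamma)d_*-2H}}{\mu^2}.
\]
By \eqref{eq:gamma}, uniformly over measurements,
\begin{equation}\label{eq:fixed}
\E_z\Psi(v,v')^2\le\Xi:=CsK^{6\delta-\gamma}\big(1+K^{-\gamma}\|u\|_*^2\big).
\end{equation}

\emph{What the protocol learns about $z$.} Recall that $B=b+Lz$. The score of one outcome with respect to $z$ is the centred version of $2\operatorname{Re}(L^*A_yB)/|B|_y^2$. For every $z$ and every measurement, its mean squared norm is at most
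\[
\frac4{\|B\|^2}\sum_y\|A_y^{1/2}L\|^2\le\frac8{\mu^2}\Big(\|L\|^2\sum_y\|\Pi_jA_y\Pi_j\|+\|(I-\Pi_j)L\|_{\rm HS}^2\Big)\le CsK^{6\delta-\gamma H},
\]
by Lemmas~\ref{lem:parts}(i) and~\ref{lem:blur}. Let $P_i$ be the conditional law of $z$ given $\F$ and the first $i-1$ outcomes. By Bayes' formula, $\nabla\log(dP_i/dG)$ is the sum of the first $i-1$ scores, and these are again martingale differences. The first inequality in \eqref{eq:gauss} gives
\begin{equation}\label{eq:learn}
\E\{\KL(P_i\|G)\mid\F\}\le CMsK^{6\delta-\gamma H}\le CK^{1+7\delta-\gamma H}.
\end{equation}

\emph{An adaptive measurement.} Given the first $i-1$ outcomes, the $i$th measurement is fixed and $z$ has law $P_i$. The function $z\mapsto\Psi_i(v,v')$ has squared Lipschitz constant at most $Cs/K$. Couple $P_i$ optimally with $G$. Then \eqref{eq:fixed} and the second inequality in \eqref{eq:gauss} give
\[
\int\Psi_i^2\,dP_i\le2\int\Psi_i^2\,dG+\frac{Cs}KW_2^2(P_i,G)\le2\Xi+\frac{Cs}K\KL(P_i\|G).
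\]

\emph{Conclusion.} Average over the outcomes and over $\F$, using \eqref{eq:learn} and $\E\|u\|_*^2\le Cj^2\le CK^\gamma$. This gives $\E\{\Psi_i(v,v')^2;\mathcal G\}\le CsK^{7\delta-\gamma H}$. By Lemma~\ref{lem:parts}, the other terms of \eqref{eq:pointwise} have mean at most $CsK^{-\gamma H}$. Hence
\[
\E\big(X_i\|B\|^{-2};\mathcal G\big)\le CsK^{13\delta-\gamma H}=CsK^{-\delta}.
\]
With \eqref{eq:bad} and \eqref{eq:chain}, we conclude that $I(\theta)\le CMsK^{-\delta}\le CK$.
\end{proof}

\section{Discussion}

Each step toward finer scales costs a fractional Brownian path $2H$ bits of energy, and it supplies one more qubit, worth $D$ bits of evidence that a reading comes from the path and not from the noise. Theorem~\ref{thm:main} shows that the comparison of these two numbers decides whether the noise matters. It also shows what a level share omits. With ideal qubits, the position within a level is not needed to reach the optimal rate. With noisy qubits, the position register is what the screen reads. For Pauli noise below the threshold, reading it takes no entangling gate, and a fault-tolerant measurement of each noisy copy could improve only the constant.

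Several questions remain. For $D<2H$, Proposition~\ref{prop:cost} brackets the cost exponent without determining it. At $D=2H$ the exponent is preserved, but we do not know whether a subpolynomial factor is lost. The converse uses (N2), so it does not cover channels such as pure dephasing, which leaves a measurement in the time basis intact. We have assumed that the channel is known and acts independently on the qubits, and errors that spread within the preparation circuit need not have this form. Finally, the lower bound concerns the sampling access of \cite{Vid}. Joint measurements of several copies may tolerate more noise, and it is open how much of the gain of amplitude estimation survives when every query is noisy.

\begin{thebibliography}{99}\small

\bibitem{ALPC} E.~Aras, K.-Y.~Lee, A.~Pananjady and T.~A.~Courtade. A family of Bayesian Cram\'er--Rao bounds, and inequalities for log-concave priors. \emph{Proc. IEEE ISIT}, 2019.

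\bibitem{BS} I.~Bjelakovi\'c and R.~Siegmund-Schultze. Quantum Stein's lemma revisited, inequalities for quantum entropies, and a concavity theorem of Lieb. arXiv:quant-ph/0307170.

\bibitem{Bravyi} S.~Bravyi, S.~Sheldon, A.~Kandala, D.~C.~McKay and J.~M.~Gambetta. Mitigating measurement errors in multiqubit experiments. \emph{Phys. Rev. A} 103, 042605, 2021.

\bibitem{BGN} C.~Butucea, M.~Gu\c t\u a and M.~Nussbaum. Local asymptotic equivalence of pure quantum states ensembles and quantum Gaussian white noise. arXiv:1705.03445.

\bibitem{CK} P.~Chigansky and M.~Kleptsyna. Estimation of the Hurst parameter from continuous noisy data. arXiv:2205.11092.

\bibitem{CDS} G.~Chiribella, G.~M.~D'Ariano and D.~Schlingemann. How continuous quantum measurements in finite dimensions are actually discrete. \emph{Phys. Rev. Lett.} 98, 190403, 2007.

\bibitem{CGK} J.~Cotler, W.~Gong and I.~Kannan. Noisy quantum learning theory. arXiv:2512.10929.

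\bibitem{Gessner} M.~Gessner, C.~Fabre and N.~Treps. Superresolution limits from measurement crosstalk. \emph{Phys. Rev. Lett.} 125, 100501, 2020.

\bibitem{GH} A.~Gloter and M.~Hoffmann. Estimation of the Hurst parameter from discrete noisy data. \emph{Ann. Statist.} 35, 1947--1974, 2007.

\bibitem{Gross} L.~Gross. Logarithmic Sobolev inequalities. \emph{Amer. J. Math.} 97, 1061--1083, 1975.

\bibitem{HP} F.~Hiai and D.~Petz. The proper formula for relative entropy and its asymptotics in quantum probability. \emph{Comm. Math. Phys.} 143, 99--114, 1991.

\bibitem{Igloi} E.~Igl\'oi. A rate-optimal trigonometric series expansion of the fractional Brownian motion. \emph{Electron. J. Probab.} 10, 1381--1397, 2005.

\bibitem{IL} J.~Istas and G.~Lang. Quadratic variations and estimation of the local H\"older index of a Gaussian process. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 33, 407--436, 1997.

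\bibitem{KPC} I.~Kannan, H.~Putterman and J.~Cotler. Fault-tolerant quantum processing of physical experiments. arXiv:2605.02057.

\bibitem{KLMR} U.~Keskin, J.~Luo, M.~Majid and M.~Radzihovsky. Tight lower bounds for state tomography with limited entanglement. arXiv:2609.05718.

\bibitem{Ndaoud} M.~Ndaoud. Harmonic analysis meets stationarity: a general framework for series expansions of special Gaussian processes. arXiv:1810.11850.

\bibitem{Ng} S.~Ng, S.~Z.~Ang, T.~A.~Wheatley, H.~Yonezawa, A.~Furusawa, E.~H.~Huntington and M.~Tsang. Spectrum analysis with quantum dynamical systems. arXiv:1603.02137.

\bibitem{ON} T.~Ogawa and H.~Nagaoka. Strong converse and Stein's lemma in quantum hypothesis testing. \emph{IEEE Trans. Inform. Theory} 46, 2428--2433, 2000.

\bibitem{Tal} M.~Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} 6, 587--600, 1996.

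\bibitem{VidN} B.~Vidakovic. Quantum nondecimated wavelet transform: theory, circuits, and applications. arXiv:2512.21478.

\bibitem{Vid} B.~Vidakovic. Hurst exponent estimation with quantum wavelets. arXiv:2611.24882.

\bibitem{Wald} A.~Wald. Sequential tests of statistical hypotheses. \emph{Ann. Math. Statist.} 16, 117--186, 1945.

\end{thebibliography}

\end{document}
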